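\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ep}{\mathbb{E}}
\newcommand{\XS}{\mathcal{X}}
\newcommand{\FS}{\mathcal{F}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\Remp}{\widehat{R}}
\newcommand{\one}{\mathbf{1}}

\title{Generalization Bounds for Binary Relations\\ from One Random Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of London, Huang and Getoor (2013): for kernel classifiers trained on $m\ge n/2$ random pairs of $n$ independent instances, uniform convergence holds at rate $\tilde O(1/\sqrt n)$. We write the training error as the expectation of a weighted sum over a random matching. The terms of this sum are independent, so ordinary symmetrization applies, and one martingale then gives the tail bound. No graph coloring or estimate of the maximum degree is needed. The resulting bound has smaller constants than the original and no factor of $\ln n$. The same argument gives the rate $O(\sqrt{\rho/m})$ for any $m$ pairs in which no instance occurs more than $\rho$ times. It also bypasses an intermediate bound in the original proof, which we show to be false.
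\end{abstract}

\section{Introduction}

We study how well a binary relation $r:\XS^2\to\{\pm1\}$, such as an ordering or an equivalence, can be learned from labeled pairs. The learner receives $n$ independent instances and the labels of $m$ pairs formed from them. \citet{london} analyze this problem, and their headline result, the theorem of their Section~5, concerns $m\ge n/2$ pairs chosen uniformly without replacement. It states that, with probability at least $1-\delta$, a learned kernel hypothesis $h$ satisfies
\begin{equation}\label{eq:target}
R^{\one}(h)\le \Remp^{\gamma}(h)+\frac{\sqrt{32}\,B}{\gamma\sqrt n}
+\sqrt{\frac{C+1}{n}\ln\frac2\delta},
\qquad
C:=1+\sqrt{\frac{3n}{2m}\ln\frac{2n}{\delta}}.
\end{equation}
Here $R^{\one}$ is the probability of error on a fresh pair, $\Remp^\gamma$ is the training ramp loss at margin $\gamma$, and $B$ bounds the norm of the features.

The obstacle is that two pairs with a common instance are dependent. London et al.\ split the examples into independent classes by Vizing's theorem and apply a chromatic concentration inequality. They then control the number of classes by a Chernoff bound for negatively correlated variables and a union bound over the instances. Their symmetrization step, however, treats the examples as if they were independent. It leads to a bound that fails (Section~\ref{sec:discussion}), and \eqref{eq:target} is deduced from that bound.

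In Section~\ref{sec:graph} we remove the dependence with one identity. Shuffle the training pairs, and keep a pair if it shares no instance with an earlier one. The kept pairs are independent. A pair that meets $d$ pairs, itself included, is kept with probability $1/d$, so giving it weight $d$ recovers the training set on average. In Section~\ref{sec:bounds} we combine this identity with two tools from the i.i.d.\ theory, the Azuma--Hoeffding inequality and the contraction lemma. The proof of \eqref{eq:target} quotes no other results. Section~\ref{sec:subsampling} checks that our bound improves \eqref{eq:target} term by term. Sections~\ref{sec:stability} and~\ref{sec:discussion} and the appendix treat the other bounds of London et al.\ and are not needed for the main proof.

\subsection{Related Work}

Earlier analyses of subsampled pairs mostly take one of two routes. The first is coloring. \citet{janson} decomposed dependent sums along fractional colorings, and \citet{usunier} built Rademacher bounds on this decomposition; see \citet{zhang} for a survey. \citet{ke} recently gave short edge-coloring proofs of tail bounds for a single function. The complexity term obtained by coloring has order $\sqrt{\rho/m}$, where $\rho$ is the maximum degree. A random graph with $m\approx n/2$ edges has unbounded maximum degree as $n$ grows, so this term is larger than the one in \eqref{eq:target}.

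The second route passes through the average over all $\binom n2$ pairs \citep{clemencon,papa,davy}. It requires two uniform deviation bounds: one between this $U$-statistic and the risk, and one between the subsample and the $U$-statistic. Sampling without replacement calls for a further argument, such as negative association. These works already show, under VC or covering assumptions, that $O(n)$ random pairs suffice for the rate $\tilde O(1/\sqrt n)$, so we claim no novelty for the rate. Our proof bounds a single supremum, symmetrizes once, and covers arbitrary graphs as well as random ones.

Our ingredients are classical. Averaging over matchings and applying Jensen's inequality goes back to \citet{hoeffding}. The random order is the one used to prove the Caro--Wei bound on independent sets \citep[see][]{alon}, and the weights are those of \citet{horvitz}. Our martingale combines the instance-by-instance argument from the stability analysis of \citet{london} with the transposition coupling of \citet{maurey}. \citet{maurer} used the sum of squared degrees to bound the tail of a single incomplete $U$-statistic, and the quantity $4/n+1/m$ appears in his analysis of sampling with replacement. Our contribution is to symmetrize on the weighted random matching, a step we have not seen elsewhere.

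\section{Preliminaries}

We assume throughout that all functions and suprema are measurable. The symbols $\sigma_j$ and $\sigma_e$ denote independent uniform signs, independent of everything else.

\subsection{Problem Setting}

Let $X=(x_1,\dots,x_n)$ be i.i.d.\ instances from a space $\XS$, where $n\ge2$. Independently of $X$, a \emph{labeler} chooses a set $E$ of $m$ two-element subsets of $\{1,\dots,n\}$, where $1\le m\le\binom n2$. Each $e=\{i,j\}\in E$ yields an example $z_e=(x_i,x_j)$ with label $r(z_e)$. The order within each pair is fixed in advance; if it is decided by independent coin flips, we condition on them. The training set $Z$ is the multiset of these $m$ examples. We need no assumption on the relation $r$.

\subsection{Generalization}

Let $\tilde z$ be a pair of fresh independent instances, and write $Pf:=\Ep f(\tilde z)$. For a loss $\ell$, the risk and the training error of a hypothesis $h$ are
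\[
R(h):=P\ell(h,\cdot),\qquad \Remp(h):=\frac1m\sum_{e\in E}\ell(h,z_e).
\]
The superscripts $\one$ and $\gamma$ refer to the 0-1 loss and to the ramp loss with margin $\gamma>0$:
\[
\ell^{\one}(h,z):=\one[r(z)h(z)\le0]
\;\le\;
\ell^{\gamma}(h,z):=\min\{\max\{0,\,1-r(z)h(z)/\gamma\},\,1\}.
\]
Given a map $\Phi$ from $\XS^2$ to a Hilbert space with $\sup_z\|\Phi(z)\|\le B$, the class of kernel hypotheses is
\[
\HS:=\{z\mapsto\langle w,\Phi(z)\rangle:\|w\|\le1\}.
\]
London et al.\ leave the normalization $\|w\|\le1$ implicit; it enters through their use of \citet[Lemma~22]{bartlett}. As in their proof of \eqref{eq:target}, probabilities are taken over both the instances and the labeler's choice.

\section{Graphical Representation}\label{sec:graph}

Following London et al., we regard $E$ as the edge set of a graph on $\{1,\dots,n\}$. Let $\rho_i$ be the degree of vertex $i$, and let $\rho:=\max_i\rho_i$.

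\subsection{Training Data}

We treat two labelers together. A \emph{fixed} labeler returns a prescribed graph; every labeler becomes fixed once we condition on its choice. The \emph{random} labeler draws edges $e_1,\dots,e_m$ uniformly without replacement. Our bounds depend on the labeler only through
\begin{equation}\label{eq:v}
v:=\begin{cases}
2\rho/m&\text{for a fixed labeler},\\
4/n+1/m&\text{for the random labeler}.
\end{cases}
\end{equation}

\subsection{Dependency Structure}

Two edges \emph{meet} if they have a common endpoint. For $e\in E$, let $d_e$ be the number of edges of $E$ that meet $e$, including $e$ itself.

\begin{lemma}\label{lem:count}
For either labeler, $\Ep\sum_{e\in E}d_e\le m^2v$.
\end{lemma}
\begin{proof}
For a fixed labeler, $d_e\le2\rho$. For the random labeler, two distinct draws (if $m\ge2$) meet with probability $2(n-2)/\bigl(\binom n2-1\bigr)=4/(n+1)$. The expectation is therefore $m+4m(m-1)/(n+1)\le m^2v$.
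\end{proof}

\subsection{A Random Matching}

Given $E$, order its edges uniformly at random, independently of $X$. Let $M$ be the set of edges that meet no earlier edge. Of two distinct edges that meet, the later one is not in $M$, so $M$ is a matching. An edge $e$ lies in $M$ exactly when it is the first of the $d_e$ edges that meet it, which has probability $1/d_e$. Hence, for any numbers $a_e$ that do not depend on the order,
\begin{equation}\label{eq:key}
\sum_{e\in E}a_e=\Ep_M\sum_{e\in M}d_e\,a_e ,
\end{equation}
where $\Ep_M$ averages over the order alone.

\section{Generalization Bounds}\label{sec:bounds}

We first show that the largest gap between risk and training error is concentrated, and then bound its mean using \eqref{eq:key}. Throughout, $\delta\in(0,1)$.

\subsection{Concentration Inequalities}

We use the following standard form of the Azuma--Hoeffding inequality.

\begin{theorem}[\citealp{hoeffding}; see \citealp{mcdiarmid}]\label{th:azuma}
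Let $\Psi$ be a bounded function of random variables $W_1,\dots,W_k$, which need not be independent. Suppose that, for each $t$ and all possible values $w_1,\dots,w_{t-1}$, the conditional mean $\Ep[\Psi\mid W_1=w_1,\dots,W_t=w_t]$ varies by at most $c_t$ over the possible values of $w_t$. Then, for all $\epsilon>0$,
\[
\Pr[\Psi-\Ep\Psi\ge\epsilon]\le\exp\Bigl(-2\epsilon^2\Big/\sum\nolimits_t c_t^2\Bigr).
\]
\end{theorem}

For the random labeler we reveal the instances before the edges. An instance is then charged for its expected degree, and the actual degrees play no role.

\begin{lemma}\label{lem:tail}
Let $\Psi$ be a function of the training set that changes by at most $c/m$ when one example is replaced. For either labeler, with probability at least $1-\delta$,
\[
\Psi\le\Ep\Psi+c\sqrt{\frac v2\ln\frac1\delta}.
\]
\end{lemma}
\begin{proof}
By Theorem~\ref{th:azuma}, it suffices to reveal the data so that $\sum_tc_t^2\le c^2v$. First reveal $x_1,\dots,x_n$. The instance $x_i$ is independent of $E$ and of the other instances, and it occurs in $\rho_i$ examples. Changing it therefore moves the conditional mean by at most $c\,\Ep[\rho_i]/m$. For a fixed labeler we are done, since $\sum_i\rho_i^2\le2m\rho=m^2v$.

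For the random labeler, $\Ep[\rho_i]=2m/n$, and we go on to reveal $e_1,\dots,e_m$. Let $a$ and $b$ be two possible values of $e_t$. Exchanging $a$ and $b$ is a bijection between the equally likely continuations of $e_t=a$ and those of $e_t=b$, and it replaces at most one edge of $E$. So the conditional mean moves by at most $c/m$. In total, $\sum_tc_t^2=n(2c/n)^2+m(c/m)^2=c^2v$.
\end{proof}

\subsection{Rademacher Complexity}

Because \eqref{eq:key} carries weights, we measure complexity by weighted Rademacher sums.

\begin{definition}[Rademacher Constant]
A class $\FS$ of functions on $\XS^2$ has \emph{Rademacher constant} $A$ if, for all finite sequences of points $z_j$ and weights $a_j>0$,
\[
\Ep_\sigma\sup_{f\in\FS}\sum_j\sigma_ja_jf(z_j)\le A\Bigl(\sum_ja_j^2\Bigr)^{1/2}.
\]
\end{definition}

\begin{theorem}\label{th:generic}
Let $\FS$ be a class of functions from $\XS^2$ to $[0,1]$ with Rademacher constant $A$. For either labeler, with probability at least $1-\delta$, every $f\in\FS$ satisfies
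\[
Pf\le\frac1m\sum_{e\in E}f(z_e)+2A\sqrt v+\sqrt{\frac v2\ln\frac1\delta}.
\]
\end{theorem}
\begin{proof}
Let $\Psi:=\sup_f\frac1m\sum_{e\in E}(Pf-f(z_e))$. Lemma~\ref{lem:tail} applies with $c=1$, so it remains to show that $\Ep\Psi\le2A\sqrt v$. By \eqref{eq:key} and Jensen's inequality,
\[
m\Psi\le\Ep_M\sup_f\sum_{e\in M}d_e\bigl(Pf-f(z_e)\bigr).
\]
Condition on $E$ and $M$. Since $M$ is a matching, the examples $(z_e)_{e\in M}$ are independent copies of $\tilde z$. Let $(z'_e)_{e\in M}$ be further independent copies. Exchanging any $z_e$ with $z'_e$ preserves the joint law, so
\begin{align*}
\Ep\sup_f\sum_{e\in M}d_e\bigl(Pf-f(z_e)\bigr)
&\le\Ep\sup_f\sum_{e\in M}d_e\bigl(f(z'_e)-f(z_e)\bigr)\\
&=\Ep\sup_f\sum_{e\in M}\sigma_ed_e\bigl(f(z'_e)-f(z_e)\bigr)
\le2A\Bigl(\sum_{e\in M}d_e^2\Bigr)^{1/2}.
\end{align*}
Now average over $E$ and $M$. Concavity of the square root, \eqref{eq:key} with $a_e=d_e$, and Lemma~\ref{lem:count} give
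\[
m\,\Ep\Psi\le2A\Bigl(\Ep\sum_{e\in M}d_e^2\Bigr)^{1/2}
=2A\Bigl(\Ep\sum_{e\in E}d_e\Bigr)^{1/2}\le2Am\sqrt v.\qedhere
\]
\end{proof}

For kernel hypotheses, $A$ is found as in the i.i.d.\ setting \citep{bartlett}, using the contraction lemma.

\begin{lemma}[{\citealp{ledoux}; in this form, \citealp[Lemma~26.9]{shalev}}]\label{lem:contraction}
If $T\subset\mathbb R^k$ is bounded and $\varphi_1,\dots,\varphi_k:\mathbb R\to\mathbb R$ are $1$-Lipschitz, then
\[
\Ep_\sigma\sup_{t\in T}\sum_j\sigma_j\varphi_j(t_j)\le\Ep_\sigma\sup_{t\in T}\sum_j\sigma_jt_j.
\]
\end{lemma}

\begin{theorem}\label{th:kernel}
Fix $\gamma>0$. For either labeler, with probability at least $1-\delta$, every $h\in\HS$ satisfies
\[
R^{\one}(h)\le\Remp^\gamma(h)+\frac{2B}{\gamma}\sqrt v+\sqrt{\frac v2\ln\frac1\delta}.
\]
\end{theorem}
\begin{proof}
The quantity $a_j\ell^\gamma(h,z_j)$ is a $1$-Lipschitz function of $t_j=a_jh(z_j)/\gamma$. By Lemma~\ref{lem:contraction},
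\[
\Ep_\sigma\sup_{h\in\HS}\sum_j\sigma_ja_j\ell^\gamma(h,z_j)
\le\frac1\gamma\,\Ep_\sigma\Bigl\|\sum_j\sigma_ja_j\Phi(z_j)\Bigr\|
\le\frac B\gamma\Bigl(\sum_ja_j^2\Bigr)^{1/2},
\]
where the last step holds because the squared norm has mean $\sum_ja_j^2\|\Phi(z_j)\|^2$. Apply Theorem~\ref{th:generic} to the ramp losses with $A=B/\gamma$, and use $R^{\one}\le R^\gamma$.
\end{proof}

\subsection{Algorithmic Stability}\label{sec:stability}

Lemmas~\ref{lem:count} and~\ref{lem:tail} also yield the stability bound of London et al. This proof is close to theirs and uses the exchange argument of \citet{bousquet}.

\begin{definition}[Uniform Stability]
An algorithm $Z\mapsto h_Z$ has \emph{uniform stability} $\beta$ if deleting one example from any training set $Z$ of size $m$ changes $\ell(h_Z,z)$ by at most $\beta$, for every $z$.
\end{definition}

\begin{theorem}\label{th:stability}
Suppose that $0\le\ell\le L$ and that the algorithm has uniform stability $\beta$. For either labeler, with probability at least $1-\delta$,
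\[
R(h_Z)\le\Remp(h_Z)+2m\beta v+(4m\beta+L)\sqrt{\frac v2\ln\frac1\delta}.
\]
\end{theorem}
\begin{proof}
Replacing one example changes the loss at each point by at most $2\beta$. It therefore changes $\Psi:=R(h_Z)-\Remp(h_Z)$ by at most $4\beta+L/m$, and Lemma~\ref{lem:tail} applies with $c=4m\beta+L$.

To bound the mean, condition on $E$. For $e\in E$, form $Z^e$ from $Z$ by substituting the two instances of $\tilde z$ for the two instances of $z_e$. This alters at most $d_e$ examples, and $(Z^e,z_e)$ has the same law as $(Z,\tilde z)$. Thus
\[
\Ep[\ell(h_Z,\tilde z)-\ell(h_Z,z_e)]=\Ep[\ell(h_{Z^e},z_e)-\ell(h_Z,z_e)]\le2\beta d_e.
\]
Averaging over $e$ and $E$, Lemma~\ref{lem:count} gives $\Ep\Psi\le2m\beta v$.
\end{proof}

For a fixed labeler the last two terms equal $4\rho\beta+(4m\beta+L)\sqrt{(\rho/m)\ln(1/\delta)}$, exactly as in their Section~4.3.

\subsection{Discussion of Bounds}\label{sec:discussion}

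For a fixed labeler, Theorem~\ref{th:kernel} gives the rate $O(\sqrt{\rho/m})$ announced by London et al. Their Section~4.2 asserts more, namely that the complexity term does not depend on $\rho$:
\begin{equation}\label{eq:false}
R^{\one}(h)\le\Remp^\gamma(h)+\frac{4B}{\gamma\sqrt m}+\sqrt{\frac{\rho+1}{2m}\ln\frac1\delta}.
\end{equation}
Their derivation exchanges single examples with ghost copies. When the exchanged example shares an instance with another, this changes the joint law. The conclusion fails as well.

\begin{proposition}\label{prop:false}
For every $\delta\in(0,1)$ and all sufficiently large $n$, there are a learning problem and a margin $\gamma$ such that, for every sample, some $h\in\HS$ violates \eqref{eq:false}.
\end{proposition}
\begin{proof}
Let the instances be uniform on $\{1,\dots,2n\}$, let $r\equiv1$, and label all $m=\binom n2$ pairs. Let $u_x\in\mathbb R^{2n}$ be the $x$th standard basis vector with $1/(2n)$ subtracted from every coordinate, so that $\langle u_x,u_y\rangle=\one[x=y]-1/(2n)$. Take
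\[
\Phi(x,y)=\tfrac12(u_x+u_y),\qquad B=1,\qquad \gamma=\frac1{2\sqrt n}.
\]
Let $S$ be the set of observed values, and let $h$ have weight vector $w=n^{-1/2}\sum_{x\in S}u_x$. Then $\|w\|^2\le|S|/n\le1$. Moreover,
\[
\langle w,u_x\rangle=\frac1{\sqrt n}\Bigl(\one[x\in S]-\frac{|S|}{2n}\Bigr)
\]
is at least $\gamma$ on $S$ and negative outside $S$. Hence $\Remp^\gamma(h)=0$. But $h$ errs whenever both test instances lie outside $S$, so $R^{\one}(h)\ge1/4$. The right side of \eqref{eq:false} equals $\bigl(8\sqrt2+\sqrt{\ln(1/\delta)}\bigr)/\sqrt{n-1}$, which tends to $0$.
\end{proof}

For $n\ge3$ this $w$ lies in the span of the training features, so $h$ is an ordinary kernel expansion over the training set.

London et al.\ derive \eqref{eq:false} from a bound for general classes of $[0,1]$-valued functions:
\begin{equation}\label{eq:theirgeneric}
Pf\le\frac1m\sum_{e\in E}f(z_e)
+\frac2m\,\Ep\sup_{g\in\FS}\Bigl|\sum_{e\in E}\sigma_eg(z_e)\Bigr|
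+\sqrt{\frac{\rho+1}{2m}\ln\frac1\delta}.
\end{equation}
Read as holding for all $f\in\FS$ simultaneously, it fails for the ramp losses in the same example. That class contains the constant $1$, so each of the two suprema $\sup_g\pm\sum_e\sigma_e(g(z_e)-1)$ is nonnegative. Each has mean at most $\sqrt m/\gamma$, by the proof of Theorem~\ref{th:kernel}. The middle term of \eqref{eq:theirgeneric} is thus at most $(4/\gamma+2)/\sqrt m$, which again tends to $0$. Read as a statement about one $f$ chosen in advance, \eqref{eq:theirgeneric} is true even without its middle term; Appendix~\ref{sec:single} gives a proof.

\section{On Subsampling and the Rate of Uniform Convergence}\label{sec:subsampling}

The main theorem is now Theorem~\ref{th:kernel} for the random labeler.

\begin{theorem}\label{th:main}
Let $n\ge2$, $1\le m\le\binom n2$, $\gamma>0$ and $\delta\in(0,1)$, and let the $m$ training pairs be drawn uniformly without replacement. With probability at least $1-\delta$, every $h\in\HS$ satisfies
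\begin{equation}\label{eq:main}
R^{\one}(h)\le\Remp^\gamma(h)+\sqrt{\frac4n+\frac1m}\left(\frac{2B}\gamma+\sqrt{\frac12\ln\frac1\delta}\right).
\end{equation}
If $m\ge n/2$, then \eqref{eq:main} implies \eqref{eq:target}.
\end{theorem}
\begin{proof}
Theorem~\ref{th:kernel} and \eqref{eq:v} give \eqref{eq:main}. If $s:=n/(2m)\le1$, then $v=(4+2s)/n$, and so
\[
2\sqrt v\le\sqrt{\frac{24}n}<\sqrt{\frac{32}n},
\qquad
\frac v2=\frac{2+s}n\le\frac{2+\sqrt{3s\ln(2n/\delta)}}n=\frac{C+1}n.\qedhere
\]
\end{proof}

In particular, for every $m\ge n/2$, the risk exceeds the training ramp loss by at most
\[
\frac1{\sqrt n}\left(\frac{\sqrt{24}\,B}{\gamma}+\sqrt{3\ln\frac1\delta}\right).
\]
The bound \eqref{eq:target} gives the rate $O(1/\sqrt n)$ only once $m$ has order at least $n\ln n$. By Theorem~\ref{th:main}, $\lceil n/2\rceil$ random pairs are enough.

\begin{thebibliography}{99}

\bibitem[Alon and Spencer(2008)]{alon}
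N.~Alon and J.~Spencer. \emph{The Probabilistic Method}. Wiley, third edition, 2008.

\bibitem[Bartlett and Mendelson(2002)]{bartlett}
P.~Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Cl\'emen\c{c}on et~al.(2016)]{clemencon}
S.~Cl\'emen\c{c}on, I.~Colin, and A.~Bellet. Scaling-up empirical risk minimization: optimization of incomplete $U$-statistics. \emph{Journal of Machine Learning Research}, 17, 2016. arXiv:1501.02629.

\bibitem[Davy et~al.(2026)]{davy}
L.~Davy, S.~Cl\'emen\c{c}on, and C.~Laclau. Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345, 2026.

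\bibitem[Finner(1992)]{finner}
H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 20:1893--1901, 1992.

\bibitem[Gavinsky et~al.(2015)]{gavinsky}
D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures \& Algorithms}, 47:99--108, 2015.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Horvitz and Thompson(1952)]{horvitz}
D.~Horvitz and D.~Thompson. A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association}, 47:663--685, 1952.

\bibitem[Janson(2004)]{janson}
S.~Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures \& Algorithms}, 24:234--248, 2004.

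\bibitem[Ke(2026)]{ke}
Z.~T. Ke. Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs. arXiv:2607.17048, 2026.

\bibitem[Ledoux and Talagrand(1991)]{ledoux}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[London et~al.(2013)]{london}
B.~London, B.~Huang, and L.~Getoor. Graph-based generalization bounds for learning binary relations. arXiv:1302.5348, 2013.

\bibitem[Maurer(2022)]{maurer}
A.~Maurer. Exponential finite sample bounds for incomplete U-statistics. arXiv:2207.03136, 2022.

\bibitem[Maurey(1979)]{maurey}
B.~Maurey. Construction de suites sym\'etriques. \emph{Comptes Rendus de l'Acad\'emie des Sciences, Paris}, 288:A679--A681, 1979.

\bibitem[McDiarmid(1998)]{mcdiarmid}
C.~McDiarmid. Concentration. In \emph{Probabilistic Methods for Algorithmic Discrete Mathematics}, pages 195--248. Springer, 1998.

\bibitem[Papa et~al.(2016)]{papa}
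G.~Papa, A.~Bellet, and S.~Cl\'emen\c{c}on. On graph reconstruction via empirical risk minimization: fast learning rates and scalability. In \emph{Advances in Neural Information Processing Systems 29}, pages 694--702, 2016.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{shalev}
S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem[Usunier et~al.(2006)]{usunier}
N.~Usunier, M.-R. Amini, and P.~Gallinari. Generalization error bounds for classifiers trained with interdependent data. In \emph{Advances in Neural Information Processing Systems 18}, pages 1369--1376, 2006.

\bibitem[Wang et~al.(2014)]{wang}
Y.~Wang, J.~Ramon, and Z.-C. Guo. Learning from networked examples. arXiv:1405.2600, 2014.

\bibitem[Zhang and Amini(2022)]{zhang}
R.-R. Zhang and M.-R. Amini. Generalization bounds for learning under graph-dependence: a survey. arXiv:2203.13534, 2022.

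\end{thebibliography}

\appendix
\section{Proof of \eqref{eq:theirgeneric} for a Single Function}\label{sec:single}

Fix the graph and a function $f:\XS^2\to[0,1]$, and let $D:=Pf-\frac1m\sum_{e\in E}f(z_e)$. We show that $\Pr[D\ge\epsilon]\le\exp(-2m\epsilon^2/\rho)$. This implies \eqref{eq:theirgeneric} for $f$, with $\rho$ in place of $\rho+1$ and no complexity term. The inequality is known \citep{gavinsky,wang}, and we include the H\"older argument of \citet{finner} for completeness.

For $\lambda>0$, put $g_e:=\exp(\lambda(Pf-f(z_e))/m)$, and integrate $\prod_eg_e$ over $x_1,\dots,x_n$ in turn. At each step, at most $\rho$ factors depend on the current variable. H\"older's inequality replaces each of them by its $L^\rho$ norm in that variable, and no factor acquires a new variable. After the last step,
\[
\Ep\exp(\lambda D)=\Ep\prod_{e\in E}g_e\le\prod_{e\in E}\bigl(\Ep g_e^{\rho}\bigr)^{1/\rho}\le\exp\Bigl(\frac{\lambda^2\rho}{8m}\Bigr).
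\]
The final inequality is the lemma of \citet{hoeffding}: $\Ep\exp(tY)\le\exp(t^2/8)$ whenever $Y$ has mean zero and lies in an interval of length one. Markov's inequality with $\lambda=4m\epsilon/\rho$ gives the claim. \qed

\end{document}
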